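# Efficient Approximate Planning in Markovian Decision Problems with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Szepesvári proved that on-line planning is polynomial in the horizon and the accuracy when the next state has a bounded, Lipschitz density. We replace this hypothesis by a weaker one: the state is nearly determined by the last $m$ actions and random inputs, and each input has density at most $K$. With $A$ actions, the cost of our planner is $(AK)^{m+1}\varepsilon^{-2}$, up to a fixed power of the horizon and logarithmic factors. A lower bound matches this product. The cost stays polynomial when $m$ grows logarithmically. This gives polynomial-time planning for contracting systems of any dimension and for weakly dependent factored problems, where the transition density may be exponentially large or may not exist.

**Keywords:** Markovian Decision Problems, planning, fading memory, multilevel Monte-Carlo, lower bounds

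## 1. Introduction

An on-line planner receives a state of a Markovian Decision Problem (MDP) and returns an action. Calling it at every step should produce an $\varepsilon$-optimal policy. Let $A$ be the number of actions, $\gamma$ the discount factor and $H=1/(1-\gamma)$, and let the rewards lie in $[0,1]$. The planner of Kearns, Mansour and Ng [11] works on any state space, at a cost exponential in $H$.

Building on Rust's random mesh [17], Szepesvári [19, Theorem 4.2] obtained a cost polynomial in $H$. He assumed that the next state has a density on $[0,1]^d$ which is bounded by $K_p$ and Lipschitz in the current state. His sample sizes give the running time $\tilde O(AK_p^4d^2H^{21}\varepsilon^{-4})$. For finite horizons, Belomestny, Schoenmakers and Zorina [4] and Lev-Yehudi and Indelman [12] obtain bounds of order $H^9\varepsilon^{-4}$, again with factors that bound density ratios.

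The density bound is the weak point of these theorems. It fails when one coordinate moves deterministically, and it is usually exponential in $d$. Bray [5] showed that Rust's tractable class forces almost all state variables to behave like independent uniform noise.

Results that avoid densities have other costs. The multilevel trees of Beck et al. [1] do not give bounds polynomial in $H$. Belomestny [3] reaches the rate $\varepsilon^{-2+o(1)}$ under continuity in total variation, with constants that depend on $d$. For non-expansive dynamics he shows that the logarithm of the cost of value estimation has order $\min\{d,H\}\log(H/\varepsilon)$ [2].

In this paper we require a bounded density only of the *random input* that drives a transition. The state may retain information about the past, provided that this information fades. Our results are as follows.

* If the memory lasts $m$ steps and the input density is at most $K$, then planning costs $\tilde O((AK)^{m+1}H^7\varepsilon^{-2})$ for every fixed $m$. The factor $(AK)^{m+1}\varepsilon^{-2}$ is optimal. Szepesvári's setting is a special case with $m=1$.
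* If the memory fades geometrically, then the cost is polynomial in $H$ and $1/\varepsilon$ on any state space. No slower rate of fading suffices.
* Factored MDPs with a Dobrushin coefficient below one can be planned in time polynomial in $d$, $H$ and $1/\varepsilon$, for a fixed number of actions. The threshold one is sharp. An extension to factored MDPs was posed as a problem in [19].

The obvious approach is to draw $N$ inputs per step and tabulate a value for every sequence of $m$ of them. Pla et al. [16] use a table of this kind for problems with a fixed look-ahead. Since $N$ is at least of order $\varepsilon^{-2}$, the table has at least order $\varepsilon^{-2m}$ entries. Geometric fading needs $m\asymp\log(H/\varepsilon)$, so this is not polynomial. We give a recursion that visits only a thin subset of the table and remains stable over arbitrarily many iterations.

Several ingredients are borrowed. Multilevel differences are due to Heinrich [9] and Giles [7], and were applied to Bellman equations in [1,2,3]. Controlling a maximum over actions by a high moment appears in [3]. Planning with fixed random inputs appears in [15], contracting random maps are surveyed in [6], and finite windows are used for partially observable problems in [8,10]. Our error propagation follows the concentrability method of [14], and the visited set resembles a sparse grid [18]. To our knowledge, the new elements are the horizon-independent stability of the recursion (Lemma 5.2) and its combination with the count of windows (Lemma 5.5).

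Section 2 describes the model and Section 3 the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 discusses what remains open.

## 2. Preliminaries

### 2.1. Notation

All spaces are standard Borel and all functions are measurable. The letters $C$ and $c$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors. For a random variable $Z$ we write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. For a random function $G$ we write
$$\|G\|_{*}=\sup_w\|G(w)\|_q ,$$
with the supremum outside the expectation. The projection of $\mathbb R$ onto $[0,H]$ is denoted by $\operatorname{clip}$.

### 2.2. The Model

Let $\mathcal X$ be the state space and $\mathcal A$ the action set, and let $0<\gamma<1$. Let $\mu$ be a probability measure on a space $\mathcal Y$ of *inputs*. Taking action $a$ in state $x$ earns $r(x,a)$. Then an input $Y$ is drawn from $p(y|x,a)\mu(dy)$, and the next state is $F(x,a,Y)$.

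**Assumption 2.1.** $2\le A=|\mathcal A|<\infty$.

**Assumption 2.2.** $0\le p\le K$, and $\int p(y|x,a)\mu(dy)=1$ for all $x,a$.

**Assumption 2.3.** $0\le r\le1$.

Other bounded rewards can be rescaled. We write $V^*$ and $Q^*$ for the optimal value functions. A policy $\pi$ is $\varepsilon$-optimal if $V^\pi\ge V^*-\varepsilon$ at every state. A planner run with fresh randomness at each call induces a stationary stochastic policy.

The planner may sample from $\mu$ and evaluate $F$, $p$ and $r$. These operations have unit cost, as do arithmetic operations and dictionary accesses. Implementing the dictionary by a search tree adds a logarithmic factor.

A *letter* is a pair $(a,y)$, and a *word* is a finite sequence of letters. Let $x\cdot w$ be the state obtained from $x$ by applying $F$ along the word $w$. The discrepancy between two states is
$$\Delta(x,x')=\max_a\max\Big\{|r(x,a)-r(x',a)|,\ \tfrac12\int|p(y|x,a)-p(y|x',a)|\,\mu(dy)\Big\}.$$

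**Definition 2.4.** The *memory profile* of the MDP is
$$\eta(m)=\sup_{x,x',\pi}\ \mathbb E_x^\pi\,\Delta(x\cdot W_m,\ x'\cdot W_m),\qquad m\ge0 .$$
Here $W_m$ consists of the first $m$ letters generated from $x$ under $\pi$, and $\pi$ may depend on all earlier letters.

Both copies receive the same actions and the same inputs. Thus a small $\eta(m)$ does not require the MDP to mix. Three examples show the scope of the definition.

**Bounded densities.** Take $\mathcal Y=\mathcal X=[0,1]^d$, $\mu$ uniform and $F(x,a,y)=y$. Then $\eta(1)=0$ and $K=K_p$. This is the model of [19], with the same oracle and without the Lipschitz condition.

**Degenerate noise.** On a torus, let a position $u$ move to $u+v$, and let the new velocity $v'$ have density at most $K$. The next state has no density. With the input $y=u+v+v'$ we have $F((u,v),a,y)=(u+v,\ y-u-v)$. After two steps the state is $(y_1,y_2-y_1)$, so $\eta(2)=0$.

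**Contracting systems.** Let $\rho$ be a metric of diameter $D$ with $\Delta\le L_\Delta\rho$. Suppose that
$$\int\rho\big(F(x,a,y),F(x',a,y)\big)\,p(y|x,a)\,\mu(dy)\le\kappa\,\rho(x,x') \tag{1}$$
for all $x,x',a$. Conditioning step by step gives $\eta(m)\le L_\Delta D\kappa^m$. If $y$ is the random seed of a simulator, then $p\equiv1$ and $K=1$, however concentrated the law of the next state is.

## 3. The Algorithm

Fix the query state $x$ and an integer $m\ge1$. Let $[w]$ denote the last $m$ letters of $w$, or all of $w$ if it is shorter.

The states of the *window MDP* are the words of length at most $m$. Its initial state is the empty word $o$. Its rewards and input densities are
$$r(w,a)=r(x\cdot w,a),\qquad p(y|w,a)=p(y|x\cdot w,a),$$
and the letter $(a,y)$ takes $w$ to $[w(a,y)]$. Let $\bar Q$ be its optimal action-value function, and put
$$(PV)(w,a)=\int V([w(a,y)])\,p(y|w,a)\,\mu(dy).$$

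Given $0<\varepsilon\le1$, let $q$ be the least even integer with $q\ge4\ln(AK)$, and set
$$\theta=\frac{\varepsilon}{6H^3},\qquad T=\Big\lceil H\ln\frac1\theta\Big\rceil,\qquad L=\Big\lceil \frac m2+\log_2\frac1\theta\Big\rceil, \tag{2}$$
$$\bar n=\lceil72^2qK\rceil,\qquad n_k=\bar n\,(k+1)^2(k+2)^2\,4^k\quad(k\ge0). \tag{3}$$
The choice of $q$ gives $(AK)^{1/q}\le e^{1/4}<4/3$.

Draw independent samples $Y_{t,i}\sim\mu$ for $0\le t<T$ and $1\le i\le n_L$. Define
$$(\hat P_{t,k}V)(w,a)=\frac1{n_k}\sum_{i=1}^{n_k}p(Y_{t,i}|w,a)\,V([w(a,Y_{t,i})]).$$

We use value functions $V_t^\ell$ at *levels* $\ell=0,\dots,L$. Put $V_t^0=0$, $V_T^\ell=0$ and $\ell^+=\min\{\ell+1,L\}$. For $t<T$ and $\ell\ge1$ let
$$Q_t^\ell=r+\gamma\sum_{j=1}^{\ell^+}\hat P_{t,\ell+1-j}\big(V_{t+1}^j-V_{t+1}^{j-1}\big),\qquad V_t^\ell(w)=\operatorname{clip}\max_aQ_t^\ell(w,a). \tag{4}$$

These functions are defined on all windows. The algorithm evaluates them only where they are needed.

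**Table 1.** The planner.

| Step | Instruction |
|---|---|
| 0 | Input: the state $x$, the tolerance $\varepsilon$, the memory $m$, and $\gamma$, $K$, $\mathcal A$. |
| 1 | Compute the parameters (2), (3) and draw the samples $Y_{t,i}$. |
| 2 | Create an empty dictionary. The key of $V_t^\ell(w)$ consists of $t$, $\ell$, and the action and sample index of each letter of $w$. |
| 3 | Evaluate $Q_0^L(o,\cdot)$ recursively by (4). Compute a value only if its key is absent, and then store it. |
| 4 | Return the first action that maximizes $Q_0^L(o,\cdot)$. |

## 4. Results

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold, let $0<\varepsilon\le1$, and let $m\ge1$ satisfy $\eta(m)\le\theta=\varepsilon/(6H^3)$. Then the planner of Table 1 induces an $\varepsilon$-optimal policy. Its time and space per call are at most*
$$\frac{H^7}{\varepsilon^2}\left[C\,AK\ln(AK)\Big(1+\frac{\ln(1/\theta)}{m+1}\Big)^{6}\right]^{m+1}. \tag{5}$$
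*In particular, for every $0<\zeta\le1$ they are at most*
$$b^{\,m+1}H\,\theta^{-2-\zeta},\qquad b=C\zeta^{-6}AK\ln(AK). \tag{6}$$
*If $F$ does not depend on the action, both bounds may be divided by $A^m$.*

In the setting of [19] the cost is $\tilde O(AK_p^2H^7\varepsilon^{-2})$. The main point, however, is that the exponents of $H$ and $1/\varepsilon$ in (6) do not depend on $m$. We may therefore let $m$ grow.

**Corollary 4.2 (geometric fading).** *Suppose that $\eta(m)\le R\kappa^m$ for all $m$, where $R\ge1$ and $0<\kappa<1$. Then $\varepsilon$-optimal planning is possible in time*
$$b^2H\,\theta^{-2-\zeta}\,(R/\theta)^{\ln b/\ln(1/\kappa)}. \tag{7}$$
*For fixed $A$, $K$ and $\kappa$, this is polynomial in $R$, $H$ and $1/\varepsilon$.*

Next, let $d_W$ denote the Wasserstein distance of order one on the line.

**Corollary 4.3 (factored MDPs).** *Let $\mathcal X$ be $[0,1]^d$ or $\{0,1\}^d$. Given $(x,a)$, let the coordinates of the next state be independent, with laws $P_i(\cdot|x,a)$ whose quantiles can be evaluated. Assume the Dobrushin-type condition*
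$$\sum_{i=1}^d d_W\big(P_i(\cdot|x,a),P_i(\cdot|x',a)\big)\le\kappa\|x-x'\|_1 . \tag{8}$$
*Let each $r(\cdot,a)$ be $L_r$-Lipschitz in $\|\cdot\|_1$. For fixed $A$ and $\kappa<1$, $\varepsilon$-optimal planning takes time polynomial in $d$, $L_r$, $H$ and $1/\varepsilon$.*

On $\{0,1\}^d$ every reward function qualifies, with $L_r=1$.

The improvement can be exponential even within the class treated in [19]. Consider the transition density
$$\prod_{i=1}^d\big(1+(2x_i'-1)\,g_i(x,a)\big),$$
where $g(\cdot,a):[0,1]^d\to[-1,1]^d$ is $2$-Lipschitz in $\|\cdot\|_1$. The distance $d_W$ between two factors is $|g_i-g_i'|/6$, so (8) holds with $\kappa=1/3$. If $g_i(x,a)=2x_i-1$ for some action, then $K_p=2^d$. A different sampling distribution cannot make this bound polynomial, because the supremum of these densities over $x$ has integral $(3/2)^d$.

For seeded simulators the horizon can be removed altogether.

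**Corollary 4.4 (average reward).** *Assume the hypothesis of Corollary 4.2 and $p\equiv1$. For fixed $A$ and $\kappa$, a policy whose long-run average reward is within $\varepsilon$ of optimal can be executed in time polynomial in $R$ and $1/\varepsilon$ per step.*

The last result shows which parts of these bounds are unavoidable. Let $n$ be the worst-case number of evaluations of $p$ and $r$ per call, for any randomized planner that is $\varepsilon$-optimal on the stated class.

**Theorem 4.5.**

*(a) Let $K\ge8$, $m\ge1$ and $\tau=m(\lceil\log_2K\rceil+2)$. Suppose that $H\ge\tau+2$ and $\varepsilon\le1/(240\tau)$. On the class with $p\le K$ and $\eta(m)=0$,*
$$n\ge \frac{c\,(AK)^{m+1}}{4^m\,\tau\,\varepsilon^2}.$$

*(b) Let $\bar\eta$ be a non-increasing sequence in $(0,1]$. On the class with $K=1$ and $\eta\le\bar\eta$, we have $n\ge A^m/4$ for every $m\ge1$ with $\gamma^m\bar\eta(m)\ge4\varepsilon$. Consequently, for fixed $A$ and $K$, the class $\eta\le\bar\eta$ admits a planner polynomial in $H$ and $1/\varepsilon$ if and only if $\bar\eta(m)=O(\kappa^m)$ for some $\kappa<1$.*

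*(c) On the two-action MDPs on $\{0,1\}^d$ that satisfy (8) with $\kappa=1$, taking $H=d+1$ and $\varepsilon=1/4$ forces $n+1\ge2^d/(10H^2)$.*

For fixed $m$ and $H=\tau+2$, part (a) matches (5) up to logarithms, jointly in $A$, $K$ and $\varepsilon$. For $\bar\eta(m)=\kappa^m$, part (b) forces the exponent of $1/\varepsilon$ to be at least $\ln A/\ln(1/(\gamma\kappa))$. With $K=1$ and $\kappa,\zeta$ fixed, the ratio of the exponent in (7) to this one tends to one as $A\to\infty$ and $\gamma\to1$.

The proof of Theorem 4.1 has three steps. First we compare every level with the top level $L$, rather than with the true value function. These differences do not accumulate over time, so the top level has a small Bellman residual. Next we convert the residual into a value error. This needs a change of measure over only $m$ letters. Finally we count the keys. The level rises by at most one per step, and a large sample index requires a large fall in level. Hence a window cannot contain many large indices.

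## 5. Proof

### 5.1. Moment Inequalities for the Random Backups

We begin with an inequality of Rosenthal type, which we prove for completeness.

**Lemma 5.1.** *Let $p\le K$ be a probability density with respect to $\mu$, and let $f$ be bounded. Let $q\ge2$ be even, let $n\ge qK$, and let $Y_1,\dots,Y_n\sim\mu$ be independent. Then*
$$\Big\|\frac1n\sum_{i=1}^np(Y_i)f(Y_i)-\int fp\,d\mu\Big\|_q\le6\sqrt{\frac{qK}n}\,\Big(\int|f|^qp\,d\mu\Big)^{1/q}.$$

*Proof.* We may assume that $\int|f|^qp\,d\mu=1$. Let $Z_i=p(Y_i)f(Y_i)-\int fp\,d\mu$. For $2\le k\le q$,
$$\mathbb E|Z_i|^k\le2^k\int|f|^kp^k\,d\mu\le2^kK^{k-1}.$$

By the multinomial theorem, $\mathbb E(\sum_iZ_i)^q/q!$ is the coefficient of $z^q$ in $(\sum_{k\le q}\mathbb E[Z_1^k]\,z^k/k!)^n$. Since $\mathbb EZ_1=0$, for $0<z\le1/(2K)$ we obtain
$$\mathbb E\Big(\sum_iZ_i\Big)^q\le\frac{q!}{z^q}\Big(1+\frac1K\sum_{k\ge2}\frac{(2Kz)^k}{k!}\Big)^n\le\frac{q^q}{z^q}\,e^{4nKz^2}.$$
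The last step uses $e^u-1-u\le u^2$ on $[0,1]$.

The choice $z=\frac12\sqrt{q/(nK)}$ is admissible because $n\ge qK$. It gives $\|\sum_iZ_i\|_q\le2e\sqrt{qnK}$. Divide by $n$. ∎

Define the sampling error of a backup by
$$\xi_t^\ell=Q_t^\ell-r-\gamma PV_{t+1}^{\ell^+}.$$

**Lemma 5.2.** *For all $t\le T$ and $0\le\ell\le L$,*
$$\|V_t^\ell-V_t^L\|_*\le H2^{-\ell}. \tag{9}$$
*For all $t<T$, $1\le\ell\le L$ and $(w,a)$,*
$$\|\xi_t^\ell(w,a)\|_q\le\tfrac18H2^{-\ell}. \tag{10}$$

*Proof.* We use backward induction on $t$. Inequality (9) is trivial at $t=T$. Assume it at $t+1$. Then $U^j=V_{t+1}^j-V_{t+1}^{j-1}$ satisfies $\|U^j\|_*\le3H2^{-j}$. Since $\sum_{j\le\ell^+}U^j=V_{t+1}^{\ell^+}$,
$$\xi_t^\ell=\gamma\sum_{j=1}^{\ell^+}(\hat P_{t,\ell+1-j}-P)U^j.$$

The functions $U^j$ depend only on samples with time index greater than $t$. Condition on those samples and apply Lemma 5.1 to $f(y)=U^j([w(a,y)])$. By Fubini's theorem, $\mathbb E\int|f|^qp(\cdot|w,a)\,d\mu\le\|U^j\|_*^q$. With $k=\ell+1-j$, it follows that
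$$\|(\hat P_{t,k}-P)U^j(w,a)\|_q\le\frac{2^{-k}}{12(k+1)(k+2)}\cdot3H2^{-j}=\frac{H2^{-\ell}}{8(k+1)(k+2)}.$$
Since $\sum_{k\ge0}1/((k+1)(k+2))=1$, the triangle inequality gives (10). No independence between the terms is needed.

Now consider (9) at time $t$. It is trivial for $\ell=0$ and $\ell=L$. For the other levels,
$$Q_t^\ell-Q_t^L=\gamma P(V_{t+1}^{\ell+1}-V_{t+1}^L)+\xi_t^\ell-\xi_t^L.$$
By Minkowski's inequality, the $q$-norm of this difference at any $(w,a)$ is at most
$$\big(\tfrac12+\tfrac18+\tfrac18\big)H2^{-\ell}=\tfrac34H2^{-\ell}.$$
For any random variables $Z_a$,
$$\big\|\max_a|Z_a|\big\|_q\le A^{1/q}\max_a\|Z_a\|_q\le\tfrac43\max_a\|Z_a\|_q. \tag{11}$$
Maximization and clipping are non-expansive, so (9) follows. ∎

### 5.2. Propagation of the Errors

**Lemma 5.3.** $\mathbb E\max_a|Q_0^L(o,a)-\bar Q(o,a)|\le2H^2\theta$.

*Proof.* Let $e_t(w)=\max_a|\xi_t^L(w,a)|$. By (10) and (11), $\|e_t\|_*\le H2^{-L}$. The function $\max_a(r+\gamma PV_{t+1}^L)$ takes values in $[0,H]$, so
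$$\Big|V_t^L(w)-\max_a(r+\gamma PV_{t+1}^L)(w,a)\Big|\le e_t(w). \tag{12}$$

Freeze the samples. Run the window MDP from $o$ under any policy $\pi$, which may depend on them. Let $S_t$ be its state at time $t$.

Let $\nu$ be the product of the uniform law on $\mathcal A$ with $\mu$. Given the past, the law of the next letter is at most $AK\nu$. Hence the law of $S_t$ is at most $(AK)^s\nu^{\otimes s}$, where $s=\min\{t,m\}$. By Jensen's inequality,
$$\mathbb E^\pi e_t(S_t)\le(AK)^{m/q}\Big(\int e_t^q\,d\nu^{\otimes s}\Big)^{1/q}=:\alpha_t .$$
The bound $\alpha_t$ does not depend on $\pi$.

Fix the first action $a$, and let $J^\pi$ be the expected discounted reward of the first $T$ steps. Apply the definition of $e_0$ at time zero and (12) at later times. Summing along the trajectory gives
$$Q_0^L(o,a)\ge J^\pi-\sum_{t<T}\gamma^t\alpha_t$$
for every $\pi$. For the policy that maximizes $r+\gamma PV_{t+1}^L$ at each time $t\ge1$, the same summation gives
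$$Q_0^L(o,a)\le J^\pi+\sum_{t<T}\gamma^t\alpha_t .$$
Also, $\sup_\pi J^\pi$ is within $H\gamma^T\le H\theta$ of $\bar Q(o,a)$. Therefore
$$\max_a|Q_0^L(o,a)-\bar Q(o,a)|\le H\theta+\sum_{t<T}\gamma^t\alpha_t.$$

Now average over the samples. Jensen's inequality and Fubini's theorem give
$$\mathbb E\alpha_t\le e^{m/4}\|e_t\|_*\le2^{m/2}H2^{-L}\le H\theta .$$
The claim follows by summation. ∎

**Lemma 5.4.** $|\bar Q(o,a)-Q^*(x,a)|\le H^2\eta(m)$ *for every $a$.*

*Proof.* In both MDPs we may regard a policy as a rule that chooses actions from the full word of past letters. This does not change the optimal values. Fix such a rule, with first action $a$.

Let $W_t$ be the word generated by the original MDP, and put $\Delta_t=\Delta(x\cdot W_t,\ x\cdot[W_t])$. For $t\le m$ we have $\Delta_t=0$. For $t>m$, condition on $W_{t-m}$ and apply Definition 2.4 to the initial states $x\cdot W_{t-m}$ and $x$. This gives $\mathbb E\Delta_t\le\eta(m)$.

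Couple the two MDPs so that, while their words agree, they take the same action and their inputs are maximally coupled. The first disagreement occurs at step $t$ with probability at most $\mathbb E\Delta_t$. Thus the words of length $t$ differ with probability at most $t\eta(m)$. The expected rewards at time $t$ then differ by at most $(t+1)\eta(m)$.

Since $\sum_t(t+1)\gamma^t=H^2$, the two values of the rule differ by at most $H^2\eta(m)$. Take suprema over the rules. ∎

### 5.3. Cost and Near-optimality of the Algorithm

Put $M=m+1$. A *request* is a reference, made while evaluating (4) for some key, to a value at the next time.

**Lemma 5.5.** *For each $t$, the keys with time index $t$ make at most*
$$2L\,(96A\bar n)^M\,4^L\binom{L+6M}{5M}$$
*requests in total.*

*Proof.* The $j$th term of (4) at level $\ell$ requests levels $\ell'\in\{j,j-1\}$, with sample indices $i\le n_{\ell+1-j}\le n_{\ell+1-\ell'}$. So a request is described by a triple
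$$(a,k,i),\qquad k=\ell+1-\ell'\ge0,\quad i\le n_k .$$
A key is evaluated only once, and it uses each triple at most twice.

Every evaluated key at time $t$ is reached from the root by a chain of $t$ requests. Choose one such chain, keep its last $s=\min\{t,m\}$ triples, and append the triple of a request made by the key. These $s+1$ triples, together with the level of the key, determine both the key and the request.

The numbers $k$ telescope along the chain, and all levels lie in $[0,L]$. Hence their sum is at most $L+s+1$. The resulting bound on the count is largest when $s=m$. The number of requests is therefore at most
$$2L\,A^M\sum_{k_1+\dots+k_M\le L+M}\ \prod_{u=1}^Mn_{k_u}. \tag{13}$$

By (3), $n_k\le24\,\bar n\,4^k\binom{k+4}4$. Since $\sum_k\binom{k+4}4z^k=(1-z)^{-5}$, the sum
$$\sum_{k_1+\dots+k_M\le L+M}\ \prod_u\binom{k_u+4}4$$
is the coefficient of $z^{L+M}$ in $(1-z)^{-5M-1}$. That coefficient is $\binom{L+6M}{5M}$. Finally, $\prod_u4^{k_u}\le4^{L+M}$. Substitution in (13) proves the lemma. ∎

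*Proof of Theorem 4.1.* By Lemmas 5.3 and 5.4,
$$\mathbb E\max_a|Q_0^L(o,a)-Q^*(x,a)|\le3H^2\theta=\frac{\varepsilon}{2H}.$$
The returned action $\hat a$ maximizes $Q_0^L(o,\cdot)$, so
$$\mathbb E\big[V^*(x)-Q^*(x,\hat a)\big]\le\varepsilon/H\qquad\text{for every }x. \tag{14}$$
Let $T_\pi$ be the Bellman operator of the induced policy. Inequality (14) says that $T_\pi V^*\ge V^*-\varepsilon/H$. Iterating gives $V^\pi\ge V^*-\varepsilon$.

We turn to the cost. Forming a key or computing $x\cdot w$ takes $O(M)$ operations. The $n_L$ samples drawn for each time are fewer than the bound (13). So time and space are at most $CMT$ times the bound of Lemma 5.5.

Write $\Lambda=\ln(1/\theta)>1$ and $u=1+\Lambda/M$. From (2) we have $L\le M+2\Lambda$ and $T\le2H\Lambda$. Consequently
$$TL\le4HM^2u^2,\qquad4^L\le2^{m+2}\theta^{-2},\qquad\binom{L+6M}{5M}\le\Big(\frac{e(L+6M)}{5M}\Big)^{5M}\le(4u)^{5M}.$$
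We also have $\bar n\le CK\ln(AK)$, and $u^2\le u^M$ because $M\ge2$. These estimates give (5).

The inequality $u\le(6/\zeta)e^{\zeta\Lambda/(6M)}$ gives $u^{6M}\le(6/\zeta)^{6M}\theta^{-\zeta}$, which proves (6).

If $F$ does not depend on the action, backward induction shows that $V_t^\ell(w)$ does not depend on the actions in $w$. They can then be omitted from the keys. This replaces $A^M$ by $A$ in (13). ∎

### 5.4. Proving the Corollaries

*Proof of Corollary 4.2.* Take $m=\lceil\ln(R/\theta)/\ln(1/\kappa)\rceil$ in (6). ∎

*Proof of Corollary 4.3.* Let $\mu$ be uniform on $(0,1)^d$ and let $p\equiv1$. Let $F_i(x,a,y)$ be the $y_i$-quantile of $P_i(\cdot|x,a)$.

On the line, $d_W$ is the $L^1$ distance between quantile functions. Thus (8) is exactly (1) for $\rho(x,x')=\|x-x'\|_1$. Hence $\eta(m)\le L_rd\,\kappa^m$. Apply Corollary 4.2 with $K=1$ and $R=\max\{1,L_rd\}$. Each evaluation of $F$ uses $d$ quantiles. ∎

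*Proof of Corollary 4.4.* We use the standard reduction to discounting (see, e.g., [20]). Since $p\equiv1$, a rule based on past letters generates the same law of words from every initial state. So, for every discount factor,
$$|V^*(x)-V^*(x')|\le\sum_{t\ge0}\eta(t)\le\sigma:=R/(1-\kappa).$$

Run the planner with $H=2\sigma/\varepsilon$ and tolerance $1$. Let $v=\inf V^*$, and let $X'$ denote the next state. Then
$$r(x,a)+\mathbb EV^*(X')-V^*(x)=Q^*(x,a)-V^*(x)+\mathbb EV^*(X')/H .$$
For every action, the right side is at most $(v+\sigma)/H=v/H+\varepsilon/2$. By (14), its average over the planner's action is at least $(v-1)/H\ge v/H-\varepsilon/2$.

Sum along a trajectory and divide by its length. The terms in $V^*$ on the left telescope. So every policy has long-run average reward at most $v/H+\varepsilon/2$, and the planner's policy has at least $v/H-\varepsilon/2$. The cost follows from (7). ∎

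### 5.5. Proving the Lower Bounds

Part (a) combines a shift register with the change-of-measure method for bandit problems [13]. Parts (b) and (c) adapt the hidden-reward argument of [11].

*Proof of Theorem 4.5(a).*

**The instances.** Let $\mu$ be uniform on $[0,1)$, and let $\mathcal A=\{0,\dots,A-1\}$. Choose an odd integer $h\in[K/4,K/2]$. Choose disjoint intervals $I_0,\dots,I_{h-1}$ of length $1/K$, called *cells*, and two further disjoint intervals $G$ and $B$ of length $1/4$.

The states are the words of length at most $m$, and $F(w,a,y)=[w(a,y)]$. Thus $\eta(m)=0$.

A nonempty word is *live* if all its inputs lie in cells. For a live $w$, the *type* of $(w,a)$ lists the actions and cell indices in $w$, followed by $a$. There are $N=A(Ah)^m$ types with $|w|=m$. Put
$$\lambda=1/\tau,\qquad u=2\lambda/K,\qquad\delta=120\tau\varepsilon\le1/2 .$$

Each type $z$ has a hidden set $E_z\subset G\cup B$ of measure $\lambda/K$. The input densities are as follows.

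* At a live word whose oldest cell index is $j$, action $a$ has density $(1-\lambda)K$ on $I_{(2j+a)\bmod h}$ and density $K$ on $E_z$, where $z$ is the type.
* At any other nonempty word, the input is uniform on $B$.
* At $o$, the input is uniform on $B$ under action $0$, and uniform on $I_0$ under the other actions.

A nonempty word pays $1$ if its last input lies in $G$, and $0$ otherwise. Let
$$v=\sum_{t\ge0}\gamma^{t+1}(1-\lambda)^t\lambda/2\le1/2.$$
At $o$, action $0$ pays $\gamma v+4\varepsilon$ and the other actions pay $0$.

In a *null instance*, every $E_z$ occupies a fraction $u$ of $G$ and a fraction $u$ of $B$. For each of the $N$ full-length types $z$, a *$z$-instance* differs only in that $E_z$ occupies fractions $u(1+\delta)$ of $G$ and $u(1-\delta)$ of $B$.

**The decision at $o$.** In a null instance every live word has value $v$. So action $0$ is better than all others by $4\varepsilon$, and the planner must choose it with probability at least $3/4$.

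Now consider a $z$-instance. Fill the window during the first $m$ steps, starting with a nonzero action. While the process stays live, its cell indices then satisfy $j_{t+m}=2j_t+a_{t+m}\pmod h$, where $a_t$ is the action in the $t$th letter.

During the next $m\lceil\log_2K\rceil$ steps, actions in $\{0,1\}$ can set the $m$ cell indices to arbitrary values. Doubling is invertible modulo $h$. We can therefore choose these values so that $m$ further steps, with the actions prescribed by $z$, produce the cells prescribed by $z$.

Thus a policy plays type $z$ at time $\tau$ with probability $(1-\lambda)^{\tau-1}\ge1/e$. Every live step exits with probability $\lambda$, and exits into $G$ with probability at least $\lambda/2$. Type $z$ adds $\lambda\delta/2$ to the latter probability. Since $\gamma^{\tau+1}\ge1/e$, the policy earns at least
$$\gamma v+\frac{\lambda\delta}{2e^2}\ge\gamma v+8\varepsilon .$$
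The planner must therefore choose action $0$ with probability at most $1/4$.

**The information in a query.** Cut each of $G$ and $B$ into $J$ equal pieces. Independently for each type and each of the two intervals, order the pieces at random. Let the hidden set fill them in that order until it has the required measure. At most one piece is filled partially.

Compare this with an ideal experiment in which each piece is full or empty independently, with the prescribed fraction as its probability of being full. For $J\ge2n$, the conditional laws of the status of a newly queried piece differ by $O(n/J)$ in total variation. Hence the first $n$ answers in the two experiments can be coupled with failure probability $O(n^2/J)$.

Let $\mathbb P_0$ and $\mathbb P_z$ be the laws of the ideal experiments, stopped after $n$ queries. For large $J$, the decision at $o$ shows that they are at total variation distance at least $1/3$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\ge2/9$.

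Only queries of type $z$ to new pieces contribute to this divergence. With $u'=u(1\pm\delta)$, each contributes at most
$$\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(u')\big)\le\frac{(u-u')^2}{u'(1-u')}\le4u\delta^2 .$$
By the chain rule, the expected number of type-$z$ queries under $\mathbb P_0$ is at least $1/(18u\delta^2)\ge cK/(\tau\varepsilon^2)$. Sum over the $N$ types and use $h\ge K/4$. ∎

*Proof of Theorem 4.5(b).* Let $\mathcal Y$ be a single point. The states are the action words of length at most $m+1$, and $F$ appends the action and keeps the last $m+1$ letters. One word $w^*$ of length exactly $m$ pays $\bar\eta(m)$. All other words pay $0$.

Then $\eta(j)\le\bar\eta(m)\le\bar\eta(j)$ for $j\le m$, and $\eta(j)=0$ for $j>m$. At the empty word, the planner must output the first letter of $w^*$ with probability at least $3/4$.

Choose $w^*$ uniformly and compare with the run in which all rewards vanish. The runs agree unless $w^*$ is queried. Hence $3/4\le n/A^m+1/A$, which gives $n\ge A^m/4$.

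Suppose that the cost is at most $(2H/\varepsilon)^k$ for some $k$. Take $H=m+1$ and $\varepsilon=\bar\eta(m)/12$, so that $\gamma^m\bar\eta(m)\ge4\varepsilon$. Then
$$A^m/4\le\big(24(m+1)/\bar\eta(m)\big)^k,$$
so $\bar\eta$ decays geometrically. The converse is Corollary 4.2. ∎

*Proof of Theorem 4.5(c).* The map $x\mapsto(a,x_1,\dots,x_{d-1})$ satisfies (8) with $\kappa=1$. Let a uniformly chosen state $x^*$ pay $1$, and let all other states pay $0$. From any fixed initial state, the optimal value is at least $\gamma^d\ge1/e$.

Execute the planner with all rewards equal to zero. By time $t$ it has visited or queried at most $(n+1)(t+1)$ states. The execution with reward at $x^*$ is identical until $x^*$ is among them. So its value, averaged over $x^*$, is at most
$$(n+1)2^{-d}\sum_t(t+1)\gamma^t=(n+1)H^22^{-d}.$$
This must be at least $1/e-1/4>1/10$. ∎

## 6. Conclusions and Further Work

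Polynomial-time planning does not require the next state to be diffuse. It is enough that the inputs are diffuse and that the state forgets old inputs geometrically. This contains the main theorem of [19]. It also covers degenerate noise, contracting systems and weakly dependent factored models, including models in which every state variable is persistent.

The results have limits. We have not optimized the power of $H$, and the constants are large. The planner needs an upper bound on the memory. The degree in (7) grows with $A$ and as $\kappa$ approaches one, which Theorem 4.5(b) shows to be unavoidable. The instances in Theorem 4.5(a) are not Lipschitz, so that bound concerns our class rather than the smoother class of [19].

Two questions remain open. The first is the exact exponent of $1/\varepsilon$ under geometric fading when $A$ is small. The second concerns the oracle. Our planner applies the same input at different states, as one can with a simulator that exposes its seed. We do not know whether Wasserstein contraction alone gives a dimension-free polynomial bound when only independent samples are available.
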